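# Nonconvex Analysis Minimization Recovers All Cartoons with Piecewise Convex Edges from Polylogarithmically Many Explicit Radial Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard test of $\ell_q$-analysis minimization is the reconstruction of a piecewise constant image from Fourier coefficients on a few radial lines. We give a recovery theory for this problem. It covers $N\times N$ *cartoons*: images with separated grey levels whose edges consist of boundedly many monotone Lipschitz arcs that meet without tangency.

For every $q\in(1/2,1)$ we construct one explicit set of $(\log N)^{O(1)}$ radial lines from which every cartoon with piecewise convex edges is the unique global minimizer. For a fixed cartoon, $(\log N)^{O(1)}$ random lines suffice with high probability, and the arcs need not be convex. Both guarantees are stable under noise and model error. Exact recovery extends to $0<q\le1/2$ under a box constraint.

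The convex case $q=1$ behaves differently. On a cartoon with two long crossing diagonal edges, it fails on the same explicit lines, and it needs at least of order $\sqrt N$ random lines.

## 1 Introduction

Structured sparse learning starts from observations
$$\mathbf y=\mathbf X\beta^*+\mathbf w,\qquad \|\mathbf w\|_2\le\epsilon, \tag{1}$$
of a vector $\beta^*$ for which $\mathbf D\beta^*$ is sparse. Zhang, Qian and Zhang (2015) studied the $\ell_q$-analysis minimization
$$\min_\beta\|\mathbf D\beta\|_q^q\quad\text{s.t.}\quad\|\mathbf y-\mathbf X\beta\|_2\le\epsilon, \tag{2}$$
and argued that $q<1$ needs fewer samples than $q=1$.

Their most striking evidence is tomographic. There $\mathbf D$ is the finite difference operator and $\mathbf X$ samples the Fourier transform along radial lines. The $256\times256$ Shepp–Logan phantom has $k=2546$ nonzero differences. With $q=0.7$ they recover it from 10 lines, which is only $m=2282$ measurements. With $q=1$ they use 12 lines.

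Their theorems assume a null space property or a restricted isometry property, and they do not verify either for this matrix. There is a natural obstacle: a small wave packet whose frequency lies between two sampled lines is sparse and almost invisible. A theory for few lines must therefore use the geometry of the edges.

We give such a theory for the same operator $\mathbf D$ and the same discrete Fourier model. Our contributions are the following.

- **Deterministic and uniform recovery.** For $1/2<q<1$, one explicit set of $(\log N)^{O(1)}$ lines recovers all cartoons of given complexity with piecewise convex edges. Corners, junctions and crossings are allowed, and the edges need not be generically placed relative to the lines. For cartoons with $k\asymp N$ this is $m\le k(\log k)^{O(1)}$ measurements.
- **Random lines and stability.** A fixed cartoon, with arcs that need not be convex, is recovered from $(\log N)^{O(1)}$ random lines with high probability. In both settings we bound the error caused by noise and by departure from the model.
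- **An exponential benefit of nonconvexity.** If a cartoon has two long crossing diagonal edges, then $q=1$ needs $\Omega(\sqrt N)$ random lines. Each fixed $q\in(1/2,1)$, however close to 1, needs only polylogarithmically many.

These results concern global minimizers of (2) and are asymptotic in $N$. We do not analyze an algorithm, and the positive results do not cover equispaced lines.

### 1.1 Related Work

Candès, Romberg and Tao (2006) opened their paper with the radial line experiment, but their theorems treat frequencies drawn individually at random. Chartrand (2007) observed numerically that $q<1$ reduces the number of lines.

The guarantees for total variation of Needell and Ward (2013), Poon (2015) and Adcock, Dexter and Xu (2021) use restricted isometries or pointwise random sampling. Lin and Li (2016) treat $\ell_q$-analysis minimization with Gaussian matrices.

Three works on line sampling are closest to ours.

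- Alberti, Felisi, Santacesaria and Trapasso (2023) prove stable recovery from random Radon projections when the number of angles is proportional to the wavelet sparsity, up to logarithms. For a cartoon at resolution $N$, this sparsity is of order $N$.
- Dossal, Duval and Poon (2017) study point sources sampled along radial lines.
- Poon (2016) recovers gradient sparse images from few *Cartesian* lines. Such data split into one-dimensional problems for the rows and columns. We also slice the objective into rows and columns, but radial data do not split.

In discrete tomography, Gardner and Gritzmann (1997) showed that a few X-rays distinguish convex lattice sets from one another. In (2) the competitors are all real images. We know of no earlier guarantee for (2) on images with curved edges from polylogarithmically many radial lines.

Several of our tools are classical. They are linogram inversion (Edholm and Herman, 1987), Gagliardo's product argument for the Sobolev inequality, the matrix Bernstein inequality (Tropp, 2012) and Bony's paraproduct. The explicit slopes use the idea, familiar from binomial antenna arrays, that convolving sampling patterns multiplies their responses.

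## 2 Preliminaries

An image is a real function on the pixels $x=(x_1,x_2)\in\{1,\dots,N\}^2$. The vector $\mathbf D\beta$ lists the $2N(N-1)$ differences between horizontally or vertically adjacent pixels.

Frequencies are integer points $n\in(-N/2,N/2]^2$. For $|s|\le1$, the *radial line of the first kind* with slope $s$ is
$$\{n:|n_1-sn_2|<1/2\}.$$
Exchanging the coordinates gives the lines of the *second kind*. Each direction in the plane thus determines a line, and a *random line* has a uniformly distributed direction.

If $\Omega$ is a union of $L$ lines, then $\mathbf X$ is the unitary discrete Fourier transform restricted to $\Omega$. It has $m\le LN$ rows.

**Definition 1 (cartoon).** An image $u$ is a *cartoon of complexity $K$* if there are at most $K$ arcs $\gamma_i$ in the square $\mathcal Q=[\frac12,N+\frac12]^2$, including its four sides, and a set $P$ of at most $K$ points containing their endpoints, such that the following hold.

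1. Each arc is the graph of a monotone $K$-Lipschitz function over an interval of one of the two axes.
2. For $i\ne j$ and all $x$, $\operatorname{dist}(x,\gamma_i)+\operatorname{dist}(x,\gamma_j)\ge\operatorname{dist}(x,P)/K$.
3. No pixel lies on $\mathcal S=\bigcup_i\gamma_i$, and $u$ is constant on the pixels of each component of $\mathcal Q\setminus\mathcal S$.
4. Distinct values of $u$ differ by at least $1/K$ and at most 1.

The cartoon has *piecewise convex edges* if each function in item 1 is convex or concave.

Item 2 says that arcs approach each other only near $P$, and not tangentially. For example, superpose finitely many ellipses and polygons inside the square, with boundaries that meet only at nonzero angles. The digitizations are cartoons with piecewise convex edges, and $K$ does not depend on $N$. The Shepp–Logan phantom is of this type.

**Definition 2 (explicit slopes).** For integers $M$ and $J$, let $\Sigma(M,J)$ be the set of numbers in $[-1+1/M,\,1-1/M]$ of the form
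$$\sum_{j=1}^J i_j2^{-l_j},\qquad i_j,l_j\in\mathbb Z,\quad |i_j|\le M,\quad 0\le l_j\le2\log_2N.$$
Let $\Omega(M,J)$ be the union of the lines of both kinds with these slopes.

The number of these lines is at most $2\big((2M+1)(2\log_2N+1)\big)^J$.

## 3 Main Results

All proofs are in the appendix.

### 3.1 Exact Recovery in Noiseless Case

**Theorem 1.** *Fix $K$ and $q\in(1/2,1)$. There are $J=J(K)$, $C=C(K,q)$ and $N_0=N_0(K,q)$ with the following property. Let $N\ge N_0$, $M=\lceil(\log N)^C\rceil$ and $\Omega\supseteq\Omega(M,J)$. Then every cartoon $u$ of complexity $K$ with piecewise convex edges is the unique minimizer of (2) with $\mathbf y=\mathbf Xu$ and $\epsilon=0$.*

For a single image, the lines may be random and the convexity assumption may be dropped.

**Theorem 2.** *Fix $K$ and $q\in(1/2,1)$. There are $C$ and $N_0$, depending only on $K$ and $q$, with the following property. Let $N\ge N_0$, let $u$ be a cartoon of complexity $K$, and draw $L\ge(\log N)^C$ independent random lines. With probability at least $1-\exp(-L/(\log N)^C)$, the image $u$ is the unique minimizer of (2) with $\mathbf y=\mathbf Xu$ and $\epsilon=0$.*

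The proof has two parts. First, strict concavity penalizes the splitting of a jump. A competitor must therefore be $u$ with displaced edges, up to a remainder whose cost is paid for near the points of $P$. Second, the data control both this payment and the displacement.

The main difficulty is that a ray through one edge also crosses other edges, whose displacements could cancel the first. Random directions decorrelate these crossings. The explicit slopes allow us to build rays that are negligible at the unwanted crossings.

**Corollary 1.** *Let $0<q\le1/2$. Theorems 1 and 2 remain true for cartoons with values in $[0,1]$ if the constraint $0\le\beta\le1$ is added to (2).*

### 3.2 Stable Recovery in Noisy Case

**Theorem 3.** *Let $1/2<q<1$ and $p=q/(1-q)$. In the setting of Theorem 1, take any image $\beta^*$, any data (1), and any cartoon $u$ of complexity $K$ with piecewise convex edges. Every minimizer $\hat\beta$ of (2) satisfies*
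$$\|\hat\beta-\beta^*\|_p\le(\log N)^{C'}\Big(\|\mathbf D(\beta^*-u)\|_q+N^{\max(1/p,\,1-1/p)}\,\epsilon\Big), \tag{3}$$
*where $C'=C'(K,q)$. In the setting of Theorem 2, with the probability stated there, (3) holds for the fixed cartoon $u$ and all $\beta^*$ and $\mathbf w$.*

**Remark 1.** For $q=2/3$, (3) is an $\ell_2$ bound with noise factor $\sqrt N$. For polylogarithmic $L$ and sufficiently large $K$, this factor is optimal up to logarithms for any decoder. Indeed, the zero image and a single bright pixel are both cartoons, and their data are within $\sqrt{L/N}$ of each other.

### 3.3 Benefits of Nonconvex $\ell_q$-analysis Minimization

A cartoon of complexity $K$ has a *diagonal crossing* if, in coordinates centred at some pixel, the disc $|x|\le N/K$ lies in $\mathcal Q$ and on it
$$u(x)=a_0+a_+\mathbf 1_{\{x_1+x_2>0\}}+a_-\mathbf 1_{\{x_1-x_2>0\}},\qquad a_\pm\ne0.$$
Two overlapping diamonds give an example.

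**Theorem 4.** *There are $C,c>0$, depending only on $K$, with the following property. Let $u$ be a cartoon of complexity $K$ with a diagonal crossing. Suppose that all sampled slopes satisfy $|s|\le1-\Delta$, where $\Delta\ge C/\sqrt N$. Then every minimizer of (2) with $q=1$, $\mathbf y=\mathbf Xu$ and $\epsilon=0$ satisfies*
$$\|\hat\beta-u\|_1\ge c\,\Delta^4N^2 .$$

The explicit lines have $\Delta=1/M$. A set of $L$ random lines satisfies the slope condition with probability at least $1-O(L\Delta)$. This gives the separation.

**Corollary 2.** *Fix $K$ and $q\in(1/2,1)$, and let $N$ be large. Let $u$ be a cartoon of complexity $K$ with piecewise convex edges and a diagonal crossing.*

1. *On the set $\Omega(M,J)$ of Theorem 1, $\ell_q$-analysis minimization is exact, whereas $\ell_1$-analysis minimization has $\ell_1$ error at least $N^2/(\log N)^{O(1)}$.*
2. *With $L$ random lines, $\ell_q$-analysis minimization is exact with probability at least $1-1/N$ once $L\ge(\log N)^{O(1)}$. The $\ell_1$-analysis minimization is exact with probability $O(L/\sqrt N)$.*

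**Remark 2.** Theorem 4 also applies to the equispaced angles $\pi j/L$ when $4\nmid L$ and $L\le c\sqrt N$. It says nothing about line sets that contain a diagonal.

## 4 Conclusion

For $1/2<q<1$, the $\ell_q$-analysis minimization recovers cartoons exactly and stably from polylogarithmically many radial lines. For piecewise convex edges, the lines can be written down in advance and serve all images of the class at once. For random lines and diagonal crossings, the requirement jumps to a power of $N$ at $q=1$.

The best power of the logarithm, the case of equispaced lines, and the convergence of iteratively reweighted methods to the global minimizer remain open here.

# Appendix

Theorems 1 and 2 are the case $\beta^*=u$, $\epsilon=0$ of Theorem 3. Section A states two conditions on the lines, and Section B shows that they imply (3). Sections C and D verify them for explicit and random lines.

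**Notations.** Put $\Lambda=\log N$. In Sections A–E, $N$ is large. A *parameter* is a fixed power of $\Lambda$, up to a factor 2. The constants $C,c$ depend only on $K$ and $q$, and not on the parameters. Note that $p>1$ and $1/q=1+1/p$.

Put $d(x)=1+\operatorname{dist}(x,\mathcal S)$ and $r(x)=1+\operatorname{dist}(x,P)$. Images, $\mathcal S$ and $d$ are extended periodically. Norms of periodic functions are taken over one period.

For a kernel $E$ on $\mathbb Z^2$, write $\langle g,E\rangle_z=\sum_xg(z+x)E(x)$. A *ghost* is a possibly complex image in the null space of $\mathbf X$. A *track* is a row or a column. A *run* is a maximal interval of a track on which $u$ is constant. Each track has at most $K$ jumps of $u$.

## A Tools

### A.1 Geometry

A square of side $l\le N$ contains at most $Clt$ pixels with $d\le t$. Dyadic summation gives, for such a square $Q$, any pixel $z$ and any parameter $\Theta\ge\Lambda^3$,
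$$\sum_{x\in Q}\frac1{d(x)}\le Cl\Lambda,\qquad\sum_{|x|\le10\Theta N}\frac1{(1+|x|)\,d(z+x)}\le\Theta^2. \tag{4}$$

**Lemma 1.** *For $g\ge0$, with the first sum taken over all runs,*
$$\sum_I\min_Ig\le C\sum_{x:\ r(x)\le Cd(x)}\frac{g(x)}{d(x)}.$$

*Proof.* A run contains all the pixels, at least one, of some open horizontal or vertical segment that avoids $\mathcal S$ and has both ends on $\mathcal S$.

The open sets $O_i=\{\operatorname{dist}(\cdot,\gamma_i)<\operatorname{dist}(\cdot,P)/2K\}$ are disjoint. If they covered the closed segment, it would lie in a single $O_i$, and both ends would lie on $\gamma_i$. This is impossible, because a monotone arc meets an axis-parallel line in a connected set.

Hence the run has a pixel $x$ with $r(x)\le Cd(x)$. It also contains at least $d(x)/4$ pixels within distance $d(x)/4$ of $x$. Bound the minimum by the average over these pixels. ∎

### A.2 Thin functions

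Call an image $g$ *$\Gamma$-thin* if $|g|\le f^{1-1/p}G^{1/p}$, where $f,G\ge0$ and
$$f(x)\le\min\big(a(x_1),b(x_2)\big),\qquad\|a\|_1,\|b\|_1\le\Gamma,\qquad\|G\|_1\le\Gamma^2.$$
We use four simple facts.

- A $\Gamma$-thin function has $\|g\|_p\le\Gamma^{1/q}$.
- A sum of two $\Gamma$-thin functions is $2\Gamma$-thin, by Hölder's inequality.
- For $f$ as above, $f^{1/q}$ is $\Gamma$-thin. Take $G=f^2$.
- Any $g$ is $\Gamma$-thin with $\Gamma^{1/q}=N^{\max(1/p,1-1/p)}\|g\|_2$. Take $f=\Gamma/N$.

Let $E$ be a kernel on the torus such that the column sums of $|E|$ are at most $c_1$. For a $\Gamma$-thin $g$, Hölder's inequality gives
$$\sum|gE|\le(c_1\Gamma)^{1-1/p}\Big(\sum G|E|\Big)^{1/p}. \tag{5}$$

Call $g$ *$\lambda$-admissible* if $|g|\le2\cdot\mathbf 1_B+g'$, where $g'$ is $\lambda$-thin and $\sum_Bd^{p-1}\le\lambda^{p+1}$. Suppose that $E$ also satisfies $\sum|E|/d\le c_1$ and $|E|\le c_2$. Since $\mathbf 1_B=(1/d)^{1-1/p}(\mathbf 1_Bd^{p-1})^{1/p}$, every $\lambda$-admissible $g$ obeys
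$$\sum|gE|\le Cc_1^{1-1/p}c_2^{1/p}\lambda^{1/q}. \tag{6}$$

**Lemma 2.** *Let $g$ be a function on a square $Q$ of side $l$, and let $V$ be the sum of $|g(x)-g(x')|^q$ over adjacent pairs in $Q$. Let $\bar g$ be an average of $g$ with nonnegative weights at most $C/l^2$. Then $|g-\bar g|^q\le\min(a(x_1),b(x_2))$ with $\|a\|_1,\|b\|_1\le CV$.*

*Proof.* Choose a row and a column that each contribute at most $V/l$, and let $g_0$ be the value at their intersection. Then $|g(x)-g_0|^q$ is at most $V/l$ plus the contribution of the column of $x$. The same holds with the row of $x$.

Multiplying the two bounds gives $\sum_Q|g-g_0|^{2q}\le4V^2$. Since $2q\ge1$, Jensen's inequality gives $|\bar g-g_0|^q\le CV/l$. ∎

### A.3 Fans

Fix an even smooth probability density $\chi$, supported in $[-1,1]$, with $|\chi^{(i)}|\le C^{i+1}i!^2$. Then $|\hat\chi(t)|\le Ce^{-c\sqrt{|t|}}$. Put
$$\chi_\alpha(s)=\frac{\chi(s/\alpha)}{\alpha},\qquad\omega(t)=\hat\chi(t/3),\qquad\zeta_\eta=\mathbf 1_{[-(1-\eta)/2,\,(1-\eta)/2]}*\chi_{\eta/3}.$$
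The function $\zeta_\eta$ equals 1 for $|\xi|\le\frac12-\eta$ and vanishes for $|\xi|\ge\frac12-\frac\eta6$.

Given a small parameter $\eta$, put $\Theta=\Lambda^3/\eta$. For $\rho=1,2,4,\dots$ define functions on $\mathbb R$ by
$$\hat A_1=\zeta_\eta,\qquad\hat A_\rho(\xi)=\zeta_{1/4}(\rho\xi)\ \ (\rho\ge2),$$
$$a_\rho=A_\rho-A_{2\rho},\qquad\hat b_\rho(\xi)=\rho|\xi|\,\hat a_\rho(\xi).$$
Each $b\in\{a_\rho,b_\rho\}$ has spectrum in $\frac1{8\rho}\le|\xi|<\frac1{2\rho}$. Integration by parts and Bernstein's inequality give
$$|b(t)|\le\frac C{\rho+|t|},\qquad|b(t)|\le\frac C\rho e^{-c\sqrt{\eta|t|/\rho}},\qquad\|b\|_1+\rho\|b'\|_1\le C\Lambda.$$

For a signed measure $\mu$ on $[-1,1]$, define the *fan*
$$F[b,\mu](x)=\omega(x_1/N)\int b(x_2+sx_1)\,d\mu(s).$$
A *ray* is a fan whose measure is a unit point mass.

We call a kernel *negligible* if its $\ell_1$ norm is at most $N^{-100}$. Such kernels affect none of the estimates below, and we omit them. The ray of slope $s$ is negligible outside the tube
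$$\mathcal T_s=\{x:|x_1|\le\Lambda^3N,\ |x_2+sx_1|\le\Theta\rho\}.$$
After periodization, its absolute column sums are at most $C\Lambda$.

Let $\operatorname{disc}\mu=\sup_I|\mu(I)|$, where $I$ ranges over intervals. Integration by parts in $s$ gives
$$|F[b,\mu]|\le C\Lambda\operatorname{disc}(\mu)/\rho. \tag{7}$$
The set of $s$ with $x\in2\mathcal T_s$ has measure at most $C\Theta\rho/(1+|x|)$. So (4) gives, for $\rho\le N$,
$$\int_{-1}^1\frac1\rho\sum_{x\in2\mathcal T_s}\frac1{d(z+x)}\,ds\le C\Theta^3. \tag{8}$$

For $g(x)=e^{2\pi in\cdot x/N}$, Poisson summation gives
$$\langle g,F[b,\mu]\rangle_z=g(z)\,N\,\hat b(n_2/N)\int\chi_{1/3}(n_1-sn_2)\,d\mu(s). \tag{9}$$
Thus a fan annihilates all ghosts whenever $\mu$ is carried by the sampled slopes of the first kind. We call such a measure *sampled*.

### A.4 Two conditions on the lines

Both conditions are also required with the two coordinates exchanged. We write $ds$ for Lebesgue measure on $[-1,1]$.

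**Condition A$(\eta,\delta)$.** For every pixel $z$ and dyadic $\rho\le N$, there is a sampled measure $\mu\ge0$ with
$$\operatorname{disc}(\mu-ds)\le\delta,\qquad\big\langle1/d,\,|F[b_\rho,\mu]|\big\rangle_z\le\Theta^6.$$

The second condition involves a large parameter $R$ and uses
$$\alpha=R^{-p-6},\qquad\eta=\alpha/R,\qquad\Theta=\Lambda^3/\eta,\qquad T=\Theta^7. \tag{10}$$
For an arc $x_1=\gamma(x_2)$ and an integer $j$ in its domain, put $z_j=(\lfloor\gamma(j)\rfloor,j)$. The constant $J=J(K)$ is fixed in Lemma 4.

**Condition B$(R)$.** Let $\gamma$ be such an arc, other than a side of $\mathcal Q$, and let $\rho$ be dyadic. Let $Y$ be a set of rows $j$ for which $z_j$ is at distance at least $T\rho$ from all other arcs. Then there are sampled measures $0\le\mu_j\le\bar\mu$ on $[-2\alpha,2\alpha]$, with $\bar\mu$ of mass at most $\Lambda^J$, such that
$$\sum_{j\in Y}\big|\langle g,F[a_\rho,\chi_\alpha ds-\mu_j]\rangle_{z_j}\big|^p\le R^{-p}\sum_x|g|^pd^{p-1} \tag{11}$$
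for every $g$ supported in $\{d\le\Theta\rho\}$.

For $|s|\le2\alpha$, the map $j\mapsto j+s\gamma(j)$ increases at a rate between $1/2$ and $2$. Hence the periodized absolute value $E_s$ of a ray with profile $a_\rho$ or $A_\rho$ satisfies
$$\sup_x\sum_jE_s(x-z_j)\le C\Lambda. \tag{12}$$

A *bump of side $l\le N$* is a function $\psi$ supported in an $l\times l$ square, with $|\psi|\le1$, whose values at adjacent pixels differ by at most $1/l$.

**Lemma 3.** *For every parameter $\tau<1$ there are parameters $\eta',\delta$ with the following property. Under Condition A$(\eta',\delta)$, every $\lambda$-admissible ghost $g$ and every bump $\psi$ of side $l$ satisfy*
$$\Big|\sum g\psi\Big|\le\tau\,l^{1-1/p}\lambda^{1/q}.$$

*Proof.* Put $T'=(\Lambda^2/\tau)^p$ and $\eta'=T'^{-2}$. In this proof $A_1$ and $\Theta$ are defined from $\eta'$.

We may subtract the sampled fan of Condition A from $F[b_\rho,ds]$ without changing its pairing with $g$. The difference extends over at most $C\Theta^2$ periods. By (6), (7) and (8),
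$$|\langle g,F[b_\rho,ds]\rangle_z|\le\Theta^{10}(\delta/\rho)^{1/p}\lambda^{1/q}.$$

By (9), $\rho^{-1}F[b_\rho,ds]$ acts as a Fourier multiplier. The multiplier is $\hat a_\rho(n_2/N)$ times $1$, $\frac12$ or $0$, according as $|n_1|$ is smaller than, equal to or larger than $|n_2|$. Adding the transposed fan gives $\hat a_\rho(\|n\|_\infty/N)$.

Sum over dyadic $\rho\ge\rho'$, using that $g$ has mean zero. The multiplier $\hat A_{\rho'}(\|n\|_\infty/N)$ then maps $g$ to a function bounded by $C\Theta^{10}\delta^{1/p}(\lambda/\rho')^{1/q}$.

Choose a kernel $\varphi$ with spectrum where this multiplier equals 1, as follows.

- If $l\ge2T'$, take a dyadic $\rho'\ge2$ comparable to $l/T'$, and put $\varphi=A_{2\rho'}\otimes A_{2\rho'}$.
- If $l<2T'$, take $\rho'=1$, and let $\varphi$ be the tensor square of the sequence with transform $\zeta_{6\eta'}$. This sequence differs from the unit impulse by $O(1)$ in $\ell_1$ and by $O(\eta')$ in $\ell_\infty$.

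In both cases $\|\varphi\|_1\le C$ and $|\psi-\psi*\varphi|\le C/T'$. Apply the multiplier bound to $\psi*\varphi$, and apply (4) and (6) to $\psi-\psi*\varphi$. This gives
$$\Big|\sum g\psi\Big|\le C\big(\Theta^{10}\delta^{1/p}T'^{1/q}+\Lambda T'^{-1/p}\big)\,l^{1-1/p}\lambda^{1/q}.$$
A small enough parameter $\delta$ finishes the proof. ∎

## B The Proof of Theorem 3 under Conditions A and B

**Proposition 1.** *There are parameters $R,\eta',\delta$, with exponents depending only on $K$ and $q$, such that Conditions A$(\eta',\delta)$ and B$(R)$ for a cartoon $u$ imply (3).*

Define $R$ by $R^{\min(1,p-1)}=\Lambda^{J+7}$, and use (10). Choose the parameter $\tau$ so that
$$\tau_1:=\Lambda^2\tau^{q/2}\le T^{-3}.$$
Take $\eta'$ and $\delta$ from Lemma 3.

### Step 1: the structure of a minimizer

After adding a constant to $u$, we may assume that $v=\beta^*-u$ has mean zero. Put $h=\hat\beta-u$, and put $m_I=\min_I|h|$ for each run $I$. Define
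$$\Gamma_0=\|\mathbf Dv\|_q^q+\big(N^{\max(1/p,1-1/p)}\epsilon\big)^q,\qquad\Gamma=\Gamma_0+\sum_Im_I^q.$$
Let $h^\circ$ be the orthogonal projection of $h-v$ onto the ghosts. Then $\|h-v-h^\circ\|_2\le2\epsilon$. By Section A.2, both $v$ and $h-h^\circ$ are $C\Gamma_0$-thin.

Consider a track with runs $I_1,I_2,\dots$. In each run mark a pixel $x^i$ where $|h|$ is smallest. Between two consecutive marks, call one increment of $\hat\beta$ of largest modulus *principal*. All other increments on the track are *minor*.

If $|e_0|\ge|e_i|$ for all $i$, concavity gives
$$\Big|\sum_ie_i\Big|^q\le|e_0|^q+q\sum_{i\ne0}|e_i|^q.$$
So the increments $e$ between two consecutive marks satisfy
$$\sum|e|^q\ge|\hat\beta(x^{i+1})-\hat\beta(x^i)|^q+(1-q)\sum_{\rm minor}|e|^q. \tag{13}$$
The first term on the right is at least $|u(x^{i+1})-u(x^i)|^q-m_{I_i}^q-m_{I_{i+1}}^q$.

Sum over all tracks and use $\|\mathbf D\hat\beta\|_q^q\le\|\mathbf Du\|_q^q+\|\mathbf Dv\|_q^q$. We obtain
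$$\sum_{\rm minor}|e|^q\le C\Gamma. \tag{14}$$
This is the only use of minimality.

The *cost* of a track is the sum of $|e|^q$ over its minor increments and of $m_I^q$ over its runs. The costs total at most $C\Gamma$. Call a track *clean* if its cost is below $(3K)^{-q}$. At most $C\Gamma$ tracks are not clean.

The principal increments cut a track into intervals $I_i'\ni x^i$. On $I_i'$, the quantity $|\hat\beta-u(x^i)|^q$ is at most the cost. Also $I_i'\subset I_{i-1}\cup I_i\cup I_{i+1}$.

Call a pixel *wrong* if it lies on a clean track and $|h|>1/2K$ there. Let $B$ be the set of wrong pixels. On a clean track, the wrong pixels are exactly those of the sets $I_i'\setminus I_i$. This gives the following property.

> **(†)** A wrong pixel $x$ on a clean track is joined along that track, through wrong pixels, to a jump of $u$. In particular, the track has at least $d(x)/4$ wrong pixels within distance $d(x)/4$ of $x$.

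Let $f(x)$ be the smaller of the costs of the two tracks through $x$. Then $f^{1/q}$ is $C\Gamma$-thin, and
$$|h|\le1+f^{1/q},\qquad|h|\le2\cdot\mathbf 1_B+Cf^{1/q}. \tag{15}$$
Put
$$\Phi=\sum_Bd^{p-1},\qquad\lambda=\max\big(\Gamma,\Phi^{1/(p+1)}\big).$$
Then $h^\circ$ is $C\lambda$-admissible, and $\|\hat\beta-\beta^*\|_p\le C\lambda^{1/q}$.

We also need a variation bound. For $t>2$,
$$\sum_{\substack{x,x'\text{ adjacent}\\ d(x),\,d(x')\ge t}}|h(x)-h(x')|^q\le C(\Gamma+\Phi t^{-p}). \tag{16}$$
Indeed, $u$ does not jump on these pairs. A track has at most $K$ principal increments, and each has $|e|^q$ at most 1 plus twice the cost. So the minor increments and the tracks that are not clean contribute at most $C\Gamma$.

On a clean track, a principal increment counted in (16) has a wrong endpoint. By (†), that track contributes at least $ct^p$ to $\Phi$. This proves (16).

It remains to show that $\lambda\le\tau^{-q}\Gamma_0$. **Suppose instead that $\Gamma_0<\tau^q\lambda$.** By Lemma 3 and (5), every bump of side $l$ then satisfies
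$$\Big|\sum h^\circ\psi\Big|+\Big|\sum h\psi\Big|\le C\tau\,l^{1-1/p}\lambda^{1/q}. \tag{17}$$

### Step 2: the error is concentrated near the edges

We claim that for every pixel $x$,
$$\sum_{|x'-x|\le d(x)/2}|h(x')|^q\le C\tau^{q/2}\lambda\,d(x). \tag{18}$$
Write $\rho=d(x)$. Cover the disc by $O(\rho^2/l^2)$ disjoint squares $Q$ of side $l=\lceil\tau^{q/2}\rho\rceil$.

On each square apply Lemma 2, with weights proportional to $\operatorname{dist}(\cdot,Q^c)$. By (17), the average satisfies $|\bar h|^q\le C\tau^q\lambda/l$. Hence
$$\sum_Q|h|^q\le ClV_Q+Cl\tau^q\lambda.$$
If $l=1$, then $V_Q=0$. If $l>1$, the squares lie in $\{d\ge\rho/4\}$ and meet $O(\rho)$ tracks. So (16) and its proof give
$$\sum_QV_Q\le C\Gamma+C\min(\Phi\rho^{-p},\rho)\le C\lambda.$$
Summing over $Q$ proves (18).

For each dyadic $\rho$, the set $\{r\le Cd,\ \rho\le d<2\rho\}$ is covered by $O(1)$ discs as in (18) with centres in that set. Lemma 1 therefore gives $\sum_Im_I^q\le C\Lambda\tau^{q/2}\lambda$.

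Next let $x\in B$ have $d(x)\ge C\Gamma$, with $C$ large. Among the wrong pixels supplied by (†), at least half lie on a clean perpendicular track. A second use of (†) gives $c\,d(x)^2$ wrong pixels within distance $d(x)/2$ of $x$. By (18), $d(x)\le C\tau^{q/2}\lambda$. Altogether,
$$\Gamma\le\tau_1\lambda,\qquad\max_Bd\le\tau_1\lambda,\qquad\Phi=\lambda^{p+1}. \tag{19}$$

### Step 3: one edge is displaced in many rows

Choose a dyadic $W$ such that $B_W=B\cap\{W\le d<2W\}$ contributes at least $c\Phi/\Lambda$ to $\Phi$. Put $Z=\Phi/W^p$ and $Z_0=Z/\Lambda^3$. Then
$$|B_W|\ge cWZ/\Lambda,\qquad\lambda\le Z\le CN\Lambda,\qquad\lambda^{1/q}=WZ^{1/p}.$$

At most $CWZ/\Lambda^2$ pixels of $B_W$ lie within distance $Z/\Lambda^2$ of $P$. A fixed fraction of the others lie within $2W$ of a single arc. By symmetry, let this arc be $x_1=\gamma(x_2)$.

Each row contains at most $CW$ of these pixels, and at most $C\tau_1Z$ rows are not clean. So we can choose a set $Y$ of $\lceil Z/\Lambda^2\rceil$ clean rows that each contain one of them.

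For $j\in Y$, the set $P$ and all other arcs are at distance at least $c\Lambda Z_0$ from $z_j$. Consider the part of row $j$ within $2Z_0$ of $z_j$. By (19), no wrong pixel in this row has distance comparable to $Z_0$ from $z_j$.

By (†), all wrong pixels in this part are therefore joined to a jump of $u$ at $\gamma$. In particular, $\gamma$ is not a side of $\mathcal Q$. Since the intervals $I_i'$ are ordered, these pixels lie on one side of the jump and in a single $I_i'$. So $h$ has one sign on them. At least $cW$ of them have $d\le3W$.

Let $\theta$ equal 1 on $[0,\frac12]$, vanish on $[1,\infty)$, and be linear in between.ize Let $[h]$ be $h$ clipped to $[-1,1]$, and put
$$h_0=[h]\,\theta(d/RW).$$
By (15) we can write $h^\circ=h_0+h_1+h_2$, where
$$\|h_1\|_1\le2\Phi(RW/2)^{1-p}\le CR^{1-p}WZ,\qquad h_2\text{ is }C\Gamma\text{-thin}. \tag{20}$$
Since $p/q>2$ and $RW\le\lambda$, we also have
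$$\sum|h_0|^pd^{p-1}\le\Phi+C(RW)^{p-1}\sum f^2\le C\Phi. \tag{21}$$

Put $\kappa(x)=\theta(|x_1|/2Z_0)\,\theta(|x_2|/2Z_0)$, and define the local row sums
$$\phi_j(t)=\sum_{x_1}\kappa(x_1,t)\,h_0\big(z_j+(x_1,t)\big).$$
Each sum has at most $CRW$ nonzero terms, and these have $|x_1|\le C(RW+|t|)$.

In a clean row, a pixel that is not wrong has $|h|$ at most the cost of the row. Therefore
$$\sum_{j\in Y}|\phi_j(0)|\ge cW|Y|-CRW\Gamma\ge cWZ/\Lambda^2. \tag{22}$$

### Step 4: the row sums are close to fan sums

Let $\Psi_\rho=F[A_\rho,\chi_\alpha ds]$. If $W\le R^{p+3}$, put $\rho_0=1$. Otherwise let $\rho_0$ be the largest dyadic number not exceeding $W/R^{p+2}$. We show that
$$\sum_{j\in Y}\big|\phi_j(0)-\langle h_0,\kappa\Psi_{\rho_0}\rangle_{z_j}\big|\le CWZ/R. \tag{23}$$
Let $A$ be the sequence $A_{\rho_0}$ if $\rho_0>1$, and the unit impulse if $\rho_0=1$.

*(a) Averaging over rows.* This is needed only when $\rho_0>1$. For $|t|\le W/R$, compare rows $j$ and $j+t$ column by column.

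- The columns with $d\le2W/R$ in row $j$ contribute at most $CW/R$.
- The change in $\theta(d/RW)$ contributes at most $C|t|$.
- In the remaining columns, $d\ge W/R$ between the two rows, so (16) bounds the change in $[h]$. Each adjacent pair is used for at most $|t|$ values of $j$.

For larger $|t|$, use $|\phi_j|\le CRW$. In all cases,
$$\sum_{j\in Y}|\phi_j(t)-\phi_j(0)|\le CWZ/R+C|t|R^{p+1}Z.$$
Now $\sum A(t)=1$, $\sum|A(t)|\le C$ and $\sum|tA(t)|\le C\rho_0$. So replacing $\phi_j(0)$ by $\sum_tA(t)\phi_j(t)$ costs at most $CWZ/R$ in total.

*(b) Tilting the rows.* In column $x_1$, the Fourier transform of $\Psi_{\rho_0}$ is
$$\omega(x_1/N)\,\hat A_{\rho_0}(\xi)\,\hat\chi(\alpha x_1\xi),\qquad|\xi|\le\tfrac12.$$
Let $\Psi$ be the kernel obtained by replacing $\hat A_{\rho_0}$ with $\hat A$.

The even function $\hat A(\xi)(\hat\chi(\alpha x_1\xi)-1)$ is continuous on $\mathbb R/\mathbb Z$. Its $L^1$ norm is at most $C\alpha|x_1|/\rho_0^2$, and its derivative has total variation at most $C\alpha|x_1|$. Also $|\omega(x_1/N)-1|\le C|x_1|/N$ and $\rho_0\le\alpha N$. Hence
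$$|\Psi(x_1,t)-A(t)|\le\frac{C\alpha|x_1|}{\rho_0^2+t^2}.$$
For each $j$, the resulting error is at most $C\alpha RW(RW/\rho_0+\Lambda)\le CW/R$.

*(c) The highest frequencies.* If $\rho_0>1$, then $\Psi=\Psi_{\rho_0}$. If $\rho_0=1$, the column transform of $\Psi-\Psi_1$ is supported within $\eta$ of $\xi=\frac12$ modulo 1.

Divide this transform by $1-e^{2\pi i\xi}$ and sum by parts. The error becomes a sum of vertical increments of $\kappa\,h_0(z_j+\cdot)$ against coefficients bounded by
$$C(1+\alpha|x_1|)^{-2}\min(\eta,1/|t|).$$

A neighbourhood of a monotone arc meets a column in an interval. So the cutoffs have variation $O(1)$ in each column. The jumps of $u$ and the principal increments also contribute $O(1)$ per column. For each $j$, these terms total at most $C\eta/\alpha=C/R$.

By (14), the minor increments contribute at most $C\Lambda\Gamma$ after summation over $j$. This proves (23).

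### Step 5: the fan sums are small

Let $\rho_1$ be the largest dyadic number not exceeding $Z_0/T$. By (19), $\rho_1>\rho_0$. Write
$$\Psi_{\rho_0}=\Psi_{\rho_1}+\sum_{\rho_0\le\rho<\rho_1}F[a_\rho,\chi_\alpha ds].$$

*The terms of the sum.* Each is negligible outside $|x|\le3\Theta\rho$, because $|\xi|\ge1/8\rho$ on the spectrum of $a_\rho$ and $\hat\chi$ decays. Multiplication by $\kappa$ therefore leaves it unchanged.

Since $RW\le\Theta\rho$, Condition B applies to $h_0$. The measure $\mu_j$ is sampled, so
$$\langle h_0,F[a_\rho,\chi_\alpha ds]\rangle_{z_j}=\langle h_0,F[a_\rho,\chi_\alpha ds-\mu_j]\rangle_{z_j}-\langle h_1+h_2,F[a_\rho,\mu_j]\rangle_{z_j}.$$
Sum absolute values over $j\in Y$.

- By (11) and (21), the first term gives at most $CR^{-1}\Phi^{1/p}|Y|^{1-1/p}\le CWZ/R$.
- By (12), (20) and $\mu_j\le\bar\mu$, the part $h_1$ gives at most $C\Lambda^{J+1}R^{1-p}WZ$.
- For one slope, (5) and (12) bound the pairings of $|h_2|$ with $E_s$ by $C\Lambda\Gamma^{1/q}$ in $\ell_p(Y)$. After integration against $\bar\mu$, the part $h_2$ gives at most $C\Lambda^{J+1}\tau_1WZ$.

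*The coarse term.* The kernel $\kappa\Psi_{\rho_1}$ is $CZ_0/\rho_1^2$ times a bump of side comparable to $Z_0$. By (17), (5) and (19), its pairing with $h^\circ-h_2$ at $z_j$ is at most
$$C\tau_1(Z_0/\rho_1)^2Z_0^{-1/p}\lambda^{1/q}\le C\tau_1T^2\Lambda^3W.$$
By (12), its pairings with $h_1$ total at most $C\Lambda\|h_1\|_1$.

There are at most $C\Lambda$ scales. By (23) and the choice of $R$ and $\tau_1$,
$$\sum_{j\in Y}|\phi_j(0)|\le CWZ/\Lambda^5.$$
This contradicts (22). Hence $\lambda\le\tau^{-q}\Gamma_0$, and (3) follows. ∎

## C The Proof of Theorems 1 and 3 for the Explicit Lines

Let $u$ have piecewise convex edges. Fix a parameter $\eta$, and a small parameter $\vartheta$ that is a power of two. The *base slopes* are the multiples of $\vartheta$ in $[-1+2\vartheta,1-2\vartheta]$. For dyadic $\rho\le N$, let $U_0$ be the smallest dyadic number that is at least $\Theta^3\rho/\vartheta$.

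**Lemma 4.** *There is $J=J(K)$ with the following property for $M\ge\max(1/\vartheta,2\Lambda^{10})$. Fix $z$ and $\rho$. For all but $C\Lambda$ base slopes $s$, there is a probability measure $\nu_s$ on $\Sigma(M,J)\cap[s-\vartheta,s+\vartheta]$ such that $F[a_\rho,\nu_s]$ and $F[b_\rho,\nu_s]$ are negligible on*
$$\{x:|x_1|\ge U_0,\ d(z+x)\le\vartheta|x_1|\}.$$
*For given $s$ and $\rho$, the measure $\nu_s$ belongs to a list of at most $(C\Lambda)^{J-1}$ measures that does not depend on $z$.*

*Proof.* Take $z$ as the origin, and consider the truncated cones
$$\mathcal C_s=\{x:|x_2+sx_1|\le4\vartheta|x_1|,\ U_0/2\le|x_1|\le2N\}.$$
They have bounded overlap and meet $O(1)$ periodic copies of the arcs.

Each arc has length at most $Ct$ in a disc of radius $t$. So the integral of $1/|x|$ along $\mathcal S\cap\bigcup_s\mathcal C_s$ is at most $C\Lambda$. Call $s$ *good* if the integral along $\mathcal S\cap\mathcal C_s$ is at most 1. All but $C\Lambda$ base slopes are good.

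A convex arc meets a line in at most two connected pieces. So the number of components of $\mathcal S\cap\mathcal C_s$ is bounded in terms of $K$. If $s$ is good, $|x_1|$ varies by a bounded factor on each component.

Let $x$ lie in a tube whose slope is within $\vartheta$ of a good slope $s$. Suppose that $U_0\le|x_1|\le N$ and $d(x)\le\vartheta|x_1|$. Then the nearest point of $\mathcal S$ belongs to $\mathcal C_s$. Hence $|x_1|$ lies in one of boundedly many dyadic ranges.

One more range covers $N\le|x_1|\le\Lambda^3N$. We obtain a set $\mathcal U$ of at most $J-1$ dyadic numbers in $[U_0,\max(U_0,N)]$ such that every relevant value of $|x_1|$ lies in $[U,\Lambda^4U]$ for some $U\in\mathcal U$.

Let $\sigma_U$ be the largest power of two not exceeding $\rho/(2\Lambda^4U)$. Let $\nu_s$ be the law of
$$s+\sum_{U\in\mathcal U}\sigma_US_U,$$
where the $S_U$ are independent sums of $n_0=\lceil\Lambda^{10}\rceil$ independent random signs. This measure is carried by $\Sigma(M,J)\cap[s-\vartheta,s+\vartheta]$, and it is determined by $s$, $\rho$ and $\mathcal U$.

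In column $x_1$, the Fourier transform of $F[b,\nu_s]$ is
$$\omega(x_1/N)\,\hat b(\xi)\,e^{2\pi i\xi sx_1}\prod_{U\in\mathcal U}\cos^{n_0}(2\pi\xi\sigma_Ux_1).$$
If $U\le|x_1|\le\Lambda^4U$ and $\xi$ is in the spectrum of $b$, then $\Lambda^{-4}/32\le|\xi\sigma_Ux_1|\le1/4$. The corresponding factor is at most $e^{-c\Lambda^2}$, so the whole column is negligible. ∎

**Condition A.** Let $\mu=\vartheta\sum_{s\text{ good}}\nu_s$. Then $\operatorname{disc}(\mu-ds)\le C\Lambda\vartheta$, which is at most $\delta$ for a small enough parameter $\vartheta$. Also $\mu(I)\le C(|I|+\vartheta)$ for every interval $I$.

For $|x_1|<U_0$, the last bound gives $|F[b_\rho,\mu](x)|\le C\Theta^3/(1+|x|)$. By (4), this region contributes at most $C\Theta^5$ to the weighted sum.

For $|x_1|\ge U_0$, cut the column into segments of length between $\vartheta|x_1|/4$ and $\vartheta|x_1|/2$. Only slopes in an interval of length $C\vartheta$ reach a given segment. So the average of $|F[b_\rho,\mu]|$ on it is at most $C\Lambda/|x|$.

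By Lemma 4, a segment matters only if it has a pixel with $d>\vartheta|x_1|$. On such a segment, $d$ varies by a bounded factor. By (4), this region contributes at most $C\Lambda\Theta^2$. The total is at most $\Theta^6$.

**Condition B.** Use (10), and take $\vartheta$ comparable to $\Theta^{-3}$. At $z=z_j$, put
$$\mu_j=\vartheta\sum_{s\text{ good}}\chi_\alpha(s)\,\nu_s.$$
Summing over all base slopes and over the lists of Lemma 4 gives a common majorant $\bar\mu$ of mass at most $\Lambda^J$. We also have $\operatorname{disc}(\chi_\alpha ds-\mu_j)\le C\Lambda\vartheta/\alpha$.

Consider the kernel in (11) on the set $\{d\le\Theta\rho\}$. For $|x_1|\ge U_0$, both fans are negligible there.

For $|x_1|<U_0$, the only nearby arc is $\gamma$, since $U_0\le C\Theta^6\rho$ is much smaller than $T\rho$. So $|x_1|\le C(\Theta\rho+|x_2|)$. The tubes give $|x_2|\le2\alpha|x_1|+\Theta\rho$. Together these force $|x|\le C\Theta\rho$.

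By (7), the restricted kernel $H_j$, centred at $z_j$, is bounded by $C\Lambda^2\vartheta/(\alpha\rho)$. Using (4),
$$\sup_j\sum_x\frac{|H_j(x)|}{d(x)}+\sup_x\sum_j|H_j(x)|\le\frac{C\Theta\Lambda^3\vartheta}\alpha\le\frac1R.$$
Hölder's inequality now gives (11).

Take $M$ to be a power of $\Lambda$ that is large enough for both choices of $\vartheta$. It does not depend on $u$. Proposition 1 therefore applies to all cartoons of complexity $K$ with piecewise convex edges. ∎

## D The Proof of Theorems 2 and 3 for Random Lines

Give each drawn line of the first kind, with slope $s$, the mass $\pi(1+s^2)/L$. The resulting sampled measure $\hat\mu$ has expectation $ds$.

For fixed $\rho$, put
$$\mathcal N(z,s)=\frac1\rho\sum_{x\in\mathcal T_s}\frac1{d(z+x)}.$$
Define $\mathcal N^*$ in the same way with $2\mathcal T_s$. By (8), both have integral at most $C\Theta^3$ in $s$.

**Condition A.** Let $\mu$ be the restriction of $\hat\mu$ to $\{s:\mathcal N(z,s)\le H\}$, where $H=\Theta^4/\delta$. The excluded slopes have Lebesgue measure at most $\delta/4$.

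Apply Hoeffding's inequality to $\int\mathcal N\,d\mu$, and to $\mu(I)$ for intervals with endpoints on a grid of mesh at most $\delta/10$. Take a union bound over $z$, $\rho$ and these intervals. Condition A follows, except with probability at most $N^3e^{-cL/H^2}$.

**Condition B.** Fix $\gamma$ and $\rho$. Let $j$ range over all rows in the domain of $\gamma$, which covers every set $Y$ at once.

Put $\bar\mu=\chi_\alpha\hat\mu$. Its mass is at most 2, except with probability $e^{-cL\alpha^2}$. Let $\mu_j$ be its restriction to $\{s:\mathcal N(z_j,s)\le H\}$, for a new parameter $H\ge\Lambda$.

Give the pixel $x$ the measure $1/d(x)$. For $|s|\le\alpha$, define an operator from $L^r$ of this measure to $\ell_r$ by
$$(\mathcal K_sG)(j)=\langle G/d,F[a_\rho,\delta_s]\rangle_{z_j},$$
where $\delta_s$ is the point mass and the ray is restricted to its tube. With $G=gd$, inequality (11) is a bound on a $p\to p$ operator norm.

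Split $\mathcal K_s=\mathcal K_s'+\mathcal K_s''$, where $\mathcal K_s'$ keeps the rows with $\mathcal N(z_j,s)\le H$.

*The discarded part.* By (8), the operator $\int\mathcal K_s''\chi_\alpha\,ds$ has $\infty\to\infty$ norm at most $C\Theta^3/\alpha$.

If a periodic copy of $x$ lies in $z_j+\mathcal T_s$, then $\mathcal N^*(x,s)\ge\mathcal N(z_j,s)$. So a fixed pixel $x$ contributes only for slopes with $\mathcal N^*(x,s)>H$. These slopes have measure at most $C\Theta^3/H$. By (12), the $1\to1$ norm is at most $C\Lambda\Theta^3/(\alpha H)$.

By the Riesz–Thorin theorem, the $p\to p$ norm is at most $C\Lambda\Theta^3\alpha^{-1}H^{-1/p}$. Choose $H$ so that this is at most $1/3R$.

*The retained part.* The operator $\int\mathcal K_s'\chi_\alpha\,(d\hat\mu-ds)$ is an average of $L$ independent centred operators. By (12) and the definition of $\mathcal K_s'$, each has $r\to r$ norm at most $B_0=CH/\alpha$ for all $1\le r\le\infty$.

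We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $0<t\le1$. An average of $L$ independent centred $d_1\times d_2$ matrices of spectral norm at most $B_0$ has norm above $tB_0$ with probability at most $(d_1+d_2)e^{-3Lt^2/8}$.

So the $2\to2$ norm is at most $tB_0$, except with probability $2N^2e^{-3Lt^2/8}$. Interpolation with $r=1$ or $r=\infty$ bounds the $p\to p$ norm by
$$t^{2\min(1/p,\,1-1/p)}B_0.$$
Choose the parameter $t$ so that this is at most $1/3R$. This proves (11).

Take a union bound over arcs, scales and the two kinds of lines. The total failure probability is at most $N^4\exp(-L/\Lambda^{C_1})$ for some $C_1=C_1(K,q)$. Proposition 1 gives the result with $C=C_1+2$. ∎

## E The Proof of Corollary 1

Run the preceding proof with the exponent $q'=2/3$ and $\Gamma_0=0$. Only (14) needs a new justification.

Under the box constraint, all increments $e$ and all $m_I$ have modulus at most 1. If $|a|\ge1/K$, then
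$$|a+t|^q\ge|a|^q(1-|t|/|a|)\ge|a|^q-K|t|.$$
Use this in (13), with the true exponent $q$, and sum over the tracks. Minimality gives
$$\sum_{\rm minor}|e|^{q'}\le\sum_{\rm minor}|e|^q\le C\sum_Im_I\le C\sum_Im_I^{q'}.$$
This is (14) for $q'$. ∎

## F The Proof of Theorem 4

Write $\mathrm{TV}(\beta)=\|\mathbf D\beta\|_1$, and put $W=\lfloor c_0N\Delta^2\rfloor$ for a small $c_0=c_0(K)$. The hypothesis on $\Delta$ lets us assume that $W$ exceeds any given constant.

**Blurring lowers the total variation.** Let $H(t)=\mathbf 1_{\{t>0\}}$ on $\mathbb Z$. Let $H_W$ rise linearly from 0 at $t=-W$ to 1 at $t=W+1$, and be constant elsewhere. Then $b=H_W-H$ is supported in $[-W,W]$, is bounded by 1, and has sum zero.

Let $\kappa(x)=\kappa_0(x/N)^2$, where $0\le\kappa_0\le1$ is a fixed smooth function. Choose it so that $\kappa=1$ for $|x|\le N/4K$ and $\kappa=0$ for $|x|\ge N/2K$. Put
$$u'=u+\kappa\sum_\pm a_\pm\,b(x_1\pm x_2).$$

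Consider one edge, and orient adjacent pairs in the direction of increasing $x_1\pm x_2$. Writing $\partial$ for an increment,
$$\partial(H+\kappa b)=\kappa\,\partial H_W+(1-\kappa)\,\partial H+b\,\partial\kappa.$$
On the right, $\kappa$ and $b$ are evaluated at opposite ends of the pair.

Where $b\ne0$, we have $\partial H_W=1/(2W+1)$. Also $|\partial\kappa|\le C\sqrt\kappa/N+C/N^2$. So the negative part of the increment is at most $CW/N^2$, and it occurs on at most $CWN$ pairs.

The signed sum of the increments is unchanged. Hence the variation of each edge alone grows by at most $CW^2/N$.

On the $cW^2$ pixels where both ramps are linear, the two increments of $u'$ are $(a_+\pm a_-)/(2W+1)$. Compared with the two ramps taken separately, this saves $2\min(|a_+|,|a_-|)/(2W+1)$ per pixel. The two original edges share only $O(1)$ pairs. Therefore
$$\mathrm{TV}(u')\le\mathrm{TV}(u)-cW+C+CW^2/N. \tag{24}$$

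**The blur is close to a ghost.** Regard $b$ and $\kappa$ as periodic. For $i\ge0$, put $M_i=2^{i+3}/\Delta$. Let $V_i$ be the multiplier $\zeta_{1/4}(j/4M_i)$ on $\mathbb Z_N$ if $4M_i\le N$, and the identity otherwise.

The sequence $b$ is the difference sequence of a sequence with $\ell_1$ norm at most $CW^2$. Hence
$$\|V_ib\|_1\le CW^2M_i/N,\qquad\|\partial V_ib\|_1\le CW^2M_i^2/N^2.$$
Put $b_i=(V_{i+1}-V_i)b$. Its spectrum lies in $|j|\ge M_i$.

Let $\kappa_i$ be the partial Fourier sum of $\kappa$ over $\|n\|_\infty\le2^i$. By smoothness,
$$|\kappa-\kappa_i|+N|\partial(\kappa-\kappa_i)|\le C8^{-i}.$$
Define the real images
$$G_\pm=\sum_{i\ge0}\kappa_i\,b_i(x_1\pm x_2).$$
Then $\kappa b-G_\pm=\kappa V_0b+\sum_i(\kappa-\kappa_i)b_i$, and so
$$\mathrm{TV}(\kappa b-G_\pm)\le C\sum_i8^{-i}\,\frac{W^2M_i^2}N\le\frac{CW^2}{N\Delta^2}. \tag{25}$$

A frequency $n$ of the $i$th term of $G_\pm$ satisfies
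$$\big||n_1|-|n_2|\big|\le2^{i+1},\qquad\min(|n_1|,|n_2|)\ge7\cdot2^i/\Delta.$$
On a sampled line, $\big||n_1|-|n_2|\big|\ge\Delta\min(|n_1|,|n_2|)-\frac12$. These inequalities are incompatible, so $G_+$ and $G_-$ are ghosts.

The image $u+a_+G_++a_-G_-$ is therefore feasible. By (24) and (25), for $c_0$ small and $W$ large, every minimizer satisfies
$$\mathrm{TV}(\hat\beta)\le\mathrm{TV}(u)-cW.$$

**The error is large.** Let $h=\hat\beta-u$ and $m_I=\min_I|h|$. On one track, the variation can drop by at most $2\sum_Im_I$, and also by at most $K$. By Lemma 1,
$$cW\le C\sum_I\min(m_I,1)\le C\sum_x\frac{\min(|h(x)|,1)}{r(x)}\le C\|h\|_1^{1/2}.$$
The last step splits the sum at $r=\|h\|_1^{1/2}$. Thus $\|h\|_1\ge cW^2\ge c\Delta^4N^2$. ∎
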